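# Health Facility Location under Online Budgets: An Optimal Guarantee in Every Round for All Flag Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Health facilities are upgraded a few at a time, under district allocations set by experts, and nobody knows when funding will stop. A plan should therefore be good in every round. When the expert allocation must be respected, the best known guarantee of this kind is the factor $1/2$ of greedy selection. We obtain the optimal factor. A polynomial-time randomized algorithm builds nested allocations whose expected coverage, in every round, is at least $1-1/e-\varepsilon$ times that of the best allocation for that round alone. The result holds for every monotone submodular objective and every flag matroid. These are exactly the sequences of matroid constraints under which additive objectives can be optimized in all rounds at once. The main tool is a new exchange procedure for nested bases, which moves one element through the chain by a random walk.

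**Keywords:** Health Facility Location, Online Budget, Submodular Maximization, Flag Matroids

## 1 Introduction

Ethiopia is upgrading its rural health posts over many years and with uncertain budgets. Experts largely decide how many facilities each district receives, and optimization can then choose the sites. Trabelsi et al. [19] formalize this division of labor in their LEG framework. They prove that its coverage is at least $1-e^{-\alpha\beta}$ times the unconstrained optimum, even if the budget arrives online. Here $\alpha$ and $\beta$ control how far the algorithm may overrule the advice.

That bound vanishes when the advice is binding. The natural benchmark is then the best allocation that respects the same advice. For a single known budget, continuous greedy attains $1-1/e$ of this benchmark [8]. For an online budget, the known guarantee is $1/2$ [11, 13]. Does a planner who follows the experts have to pay for not knowing the budget?

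There is reason to expect so. Optimal allocations for different budgets conflict, and even unlimited computation cannot guarantee more than $4/5$ in all rounds (Section 5.2). Efficient computation loses a factor $1-1/e$ within a single round. We show that the two losses do not compound.

### 1.1 Process description

We first assign a weight to each round. The algorithm maintains a chain of nested allocations and extends it from early rounds to late ones. It repeatedly samples the current sites, finds a feasible set of large marginal coverage, and exchanges one site. An exchange that is feasible for a late round may be infeasible for an early one, so a random walk repairs the chain. An outer loop adjusts the weights until every round is served.

### 1.2 Contributions

▷ *An optimal guarantee in every round.* We achieve $1-1/e-\varepsilon$ simultaneously in all rounds of any flag matroid (Theorem 2). This covers growing district quotas, yearly tolerances for deviating from advice, and staffing constraints with district caps.

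▷ *An exchange procedure for nested bases.* Replacing one element by another generally breaks a chain of bases. Our procedure restores the chain with no expected loss in a submodular potential (Lemmas 2 and 3).

▷ *Matching limits.* The factor cannot be improved efficiently, and randomization is necessary. For growing matroid constraints without the flag condition, no constant factor is possible (Section 5).

▷ *A single plan for large programs.* For coverage under district quotas, one fixed plan attains the factor in all rounds, up to an error that is small when single facilities are small (Theorem 3).

## 2 Related Works

### 2.1 Health facility location

The closest result is due to Choo et al. [11]. They adapt local greedy [13] to proportional district quotas and obtain $1/2$ in every round, deterministically. Their model also lets the value of a site depend on its construction year. We follow [19], where coverage depends only on the sites built.

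### 2.2 Incremental and online maximization

Under a growing cardinality bound, greedy attains $1-1/e$ for all budgets [18]. Bienkowski et al. [4] improve this using unlimited computation. Sequential submodular maximization [3] compares a ranking with the best single ranking, whereas our benchmark is re-optimized for each round. If the parts of a partition constraint are revealed online, $1/2$ is optimal unless NP = RP [16]. In our setting the constraints are known and the stopping round is not.

### 2.3 Matroid algorithms

Flag matroids are classical [5] and have recently been used for constrained ranking [2]. Our algorithm builds on the swap process of Ganz Rozenman et al. [15], and for one round it is essentially a discretization of that process. The idea of rounding by mean-preserving exchanges comes from pipage and swap rounding [1, 8, 9]. The outer loop is multiplicative weights [14], used as in robust optimization [10].

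## 3 Settings and Problem Formulation

### 3.1 Settings

Let $V=T_1\uplus\dots\uplus T_r$ be a set of $n$ cells, divided into districts. The district allocation of $S\subseteq V$ is the vector $h(S)$ with $h_j(S)=|S\cap T_j|$. Throughout, $\rho=1-1/e$.

*Coverage function.* Population coverage is $f(S)=\sum_{c\in\mathrm{covered}(S)}w_c$, where $w_c$ is the population of cell $c$. Except in Theorem 3, $f$ may be any monotone submodular function with $f(\emptyset)=0$, given by a value oracle. We write $f(e\mid X)=f(X+e)-f(X)$.

*Advice constraints.* The cumulative allocation in round $t\in[H]$ must be independent in a matroid $M_t$ on $V$, given by an independence oracle. Let $\mathrm{cl}_t$ be its closure operator. The sequence $M_1,\dots,M_H$ is a **flag matroid** if

$$\mathrm{cl}_{t+1}(X)\subseteq \mathrm{cl}_t(X)\qquad\text{for all }X\subseteq V\text{ and }t<H. \tag{1}$$

It follows that independent sets of $M_t$ are independent in $M_{t+1}$, and that bases of $M_{t+1}$ span $M_t$. Omitting or repeating matroids preserves (1). We have three examples in mind.

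1. **District quotas.** Experts give allocations $d^1\le d^2\le\cdots$, and $M_t$ requires $h(S)\le d^t$. A cell outside $X$ is spanned by $X$ exactly when $X$ fills its district's quota, so (1) holds. An important case is a *priority list* $j_1,j_2,\dots$, which assigns the $t$-th facility to district $j_t$.

2. **Yearly tolerances.** Year $t$ has a budget $b_t$, an advised allocation $d^t$, and a tolerance $k_t$. The set $A$ added that year must satisfy $|A|\le b_t$ and $\sum_j(h_j(A)-d^t_j)^+\le k_t$. This is a matroid, namely a truncated union of a partition matroid and a uniform matroid. Take one copy of $V$ per year and evaluate $f$ on the underlying cells. Let $M_t$ be the direct sum of the first $t$ yearly matroids, with later copies as loops.

3. **Staffing with district caps.** District $j$ may receive at most $c_j$ facilities, and each facility needs its own team. Teams are hired over time and may be transferred, but each can serve only certain districts. Give district $j$ a set of $c_j$ generic vectors supported on its eligible teams, and give each of its cells a generic combination of them. By the Cauchy–Binet formula, a set is feasible exactly when its vectors are independent on the coordinates of the teams hired so far. Linear dependencies survive the deletion of coordinates, so (1) holds.

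### 3.2 Problem formulation

A **plan** is a chain $S_1\subseteq\dots\subseteq S_H$ with $S_t$ independent in $M_t$. Working down from $t=H$, any plan can be enlarged to a chain of bases. Thus quotas are met exactly whenever districts have enough cells.

Let $OPT_t$ be the maximum of $f$ over the independent sets of $M_t$. We seek a random plan with

$$\mathbb E f(S_t)\ge(\rho-\varepsilon)\,OPT_t\qquad\text{for every }t\in[H]. \tag{2}$$

Let $m_t$ be the largest value $f(\{e\})$ of a non-loop of $M_t$. Both $m_t$ and $OPT_t$ are nondecreasing, and $m_t\le OPT_t\le nm_t$. We discard the initial rounds with $OPT_t=0$, so $m_1>0$.

**Remark 1 (Why flag matroids).** Condition (1) holds if and only if every nonnegative additive objective has a plan that is optimal in all rounds (cf. [5]). Under (1), the greedy bases for a common order are nested. Conversely, suppose $e\in\mathrm{cl}_{t+1}(X)\setminus\mathrm{cl}_t(X)$. Put weight $2$ on $X$, weight $1$ on $e$, and $0$ elsewhere. Every optimum of $M_t$ contains $e$, and no optimum of $M_{t+1}$ does.

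## 4 Proposed Method

### 4.1 Algorithm overview

Algorithm 1 takes weights $\lambda_1,\dots,\lambda_H>0$ and an accuracy $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/(13n^2)$.

**Step 1: Levels.** Let $\Lambda_t=\sum_{s\ge t}\lambda_s$. For $0<\theta\le\Lambda_1$, let $t(\theta)=\max\{t:\Lambda_t\ge\theta\}$. This function is nonincreasing and equals $t$ on an interval of length $\lambda_t$. Define

$$u_i=\Lambda_1e^{-\eta(i-1)},\qquad N_i=M_{t(u_i)},$$

and let $L$ be the first index with $u_L\le\eta\lambda_H$. The matroids $N_i$ again satisfy (1).

In phase $k$, the algorithm holds bases $B_1\subseteq\dots\subseteq B_k$ of $N_1,\dots,N_k$. The *level* of a cell is the first $i$ for which it lies in $B_i$, or $k+1$ if there is none.

**Step 2: Sampling.** In phase $k$, define for $i\le k+1$

$$\kappa_i=u_i-\rho u_{k+1},\qquad \tau_i=1+\ln(\kappa_i/u_i),\qquad \gamma_i=\kappa_i\tau_i .$$

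Let $R$ contain each cell of level $i$ independently with probability $\tau_i$. Put $F=\mathbb Ef(R)$ and $\mathrm{gain}(e)=\mathbb Ef(e\mid R)$. Let $\widehat F$ and $\widehat{\mathrm{gain}}(e)$ be the corresponding averages over one common batch of $\lceil\eta^{-2}\rceil$ independent samples of $R$.

**Step 3: Target base.** Find a base $D$ of $N_k$ of maximum total $\widehat{\mathrm{gain}}$, and set

$$U=\widehat F+\sum_{e\in D}\widehat{\mathrm{gain}}(e).$$

By Brualdi's theorem [7], there is a bijection $\pi:B_k\to D$ that fixes $B_k\cap D$ and makes $B_k-x+\pi(x)$ a base for every $x\in B_k$. We find it by bipartite matching.

**Step 4: Sliding exchange.** Algorithm 2 first replaces $x$ by $y=\pi(x)$ in the last base only. The cell $x$ then occupies an interval of the chain. The right end of this interval performs a random walk, until $x$ has either disappeared or returned to the last base.

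**Step 5: Output.** Let $S_t=B_i$ for the last $i$ with $t(u_i)\le t$. We also return upper bounds on the optima,

$$\bar U_t=\min\big(\{nm_t\}\cup\{U_k: k\le L,\ t(u_k)\ge t\}\big),$$

where $U_k$ is the last value of $U$ computed in phase $k$.

> **Algorithm 1: WeightedPlan$(\lambda,\varepsilon)$**
>
> 1. Set $k\gets1$ and let $B_1$ be any base of $N_1$.
> 2. While $k\le L$:
>    - Compute $D$, $U$ and $\pi$ from fresh samples.
>    - Draw $x$ uniformly from $B_k\cup\{*\}$.
>    - If $x\in B_k$ and $\pi(x)\ne x$, run Slide$(x,\pi(x))$.
>    - If $x=*$, set $U_k\gets U$, extend $B_k$ to a base $B_{k+1}$ of $N_{k+1}$, and set $k\gets k+1$.
> 3. Return $(S_t)_t$ and $(\bar U_t)_t$.

> **Algorithm 2: Slide$(x,y)$**
>
> 1. Let $j$ be the level of $x$. Set $B_k\gets B_k-x+y$ and $\ell\gets k$.
> 2. While $j<\ell\le k$:
>    - Find a *pivot* $p\in B_\ell\setminus B_{\ell-1}$ such that $B_{\ell-1}-x+p$ is a base of $N_{\ell-1}$ and $B_\ell-p+x$ is a base of $N_\ell$.
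>    - With probability $q_\ell=\dfrac{\gamma_\ell-\gamma_{\ell+1}}{\gamma_{\ell-1}-\gamma_{\ell+1}}$, set $B_{\ell-1}\gets B_{\ell-1}-x+p$ and $\ell\gets\ell-1$.
>    - Otherwise, set $B_\ell\gets B_\ell-p+x$ and $\ell\gets\ell+1$.

### 4.2 Theoretical guarantee

Running times count oracle calls and operations on real numbers. All proofs are in the Appendix.

**Theorem 1.** *For every flag matroid and every monotone submodular $f$, Algorithm 1 returns a plan and numbers $\bar U_t\in[OPT_t,\,nm_t]$ such that*

$$\mathbb E\sum_t\lambda_t\big(f(S_t)-\rho\,\bar U_t\big)\ \ge\ -\varepsilon\sum_t\lambda_tm_t .$$

*Its expected running time is polynomial in $n$, $H$, $1/\varepsilon$ and $\log(\Lambda_1/\lambda_H)$.*

If $\lambda$ is the distribution of the round in which funding stops, the plan therefore earns a fraction $\rho-\varepsilon$ of the value available to a planner who knows that round in advance.

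*An example.* Take three districts with cap one, containing cells $x$, $p$ and $y$ respectively. The first team can serve the first two districts, and the second team can serve all three. Consider two levels, with one and two teams, and let $B_1=\{x\}$ and $B_2=\{x,p\}$.

If the target base consists of $y$ and a cell of the second district, then $\pi(x)=y$ is forced. However, $y$ cannot replace $x$ in $B_1$. Slide uses the pivot $p$ and ends in either $(\{p\},\{p,y\})$ or $(\{x\},\{x,y\})$.

### 4.3 Supporting online budget

Algorithm 3 removes the need for a distribution over stopping rounds. It uses the bounds $\bar U_t$ in place of the unknown optima.

> **Algorithm 3: AllRounds$(\varepsilon)$**
>
> 1. Set $\delta=\varepsilon/(4n)$ and $Q=\lceil\delta^{-2}\ln(2H)\rceil$.
> 2. For $s=1,\dots,Q$:
>    - Let $\omega^s$ be the probability vector with $\omega^s_t\propto\exp(-\delta\sum_{s'<s}g^{s'}_t)$.
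>    - Run Algorithm 1 with $\lambda_t=\omega^s_t/(nm_t)$ and accuracy $\varepsilon/2$, obtaining $S^s_t$ and $\bar U^s_t$.
>    - Set $g^s_t=(f(S^s_t)-\rho\bar U^s_t)/(nm_t)$.
> 3. Return one of the $Q$ plans, chosen uniformly at random.

**Theorem 2 (Main theorem).** *For every flag matroid $M_1,\dots,M_H$, every monotone submodular $f$ with $f(\emptyset)=0$, and every $\varepsilon\in(0,1]$, Algorithm 3 returns a plan with*

$$\mathbb E f(S_t)\ \ge\ \Big(1-\frac1e-\varepsilon\Big)\,OPT_t\qquad\text{for all }t\in[H].$$

*Its expected running time is polynomial in $n$, $H$, $1/\varepsilon$ and $\log(m_H/m_1)$.*

The last quantity is at most linear in the bit length of the values of $f$.

**Remark 2.** With a priority list, the plan is drawn once and its sites are built in order as money arrives. For any yearly budgets chosen independently of the draw, the guarantee holds at the end of every year.

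## 5 Tightness of the Guarantee

### 5.1 Can the factor be improved?

It cannot be improved efficiently, even with one round and one district. A ratio of $\rho+\varepsilon$ requires exponentially many value queries [17, 20], and it is NP-hard for coverage functions [12].

### 5.2 Is randomization necessary?

Let $T_1=\{a,b\}$ and $T_2=\{a'\}$, with priority list $(1,2)$. Cells $a$ and $a'$ serve the same village, of population $1$. Cell $b$ serves another village, of population $z<1$. Then $OPT_1=1$ and $OPT_2=1+z$.

A plan that starts with $a$ has ratio $1/(1+z)$ in round 2. Any other plan has ratio at most $z$ in round 1. Three choices of $z$ are informative.

- For $z=(\sqrt5-1)/2$, no fixed plan has ratio above $0.619<\rho$ in both rounds. Randomization is therefore necessary.
- As $z\to1$, the ratio of greedy tends to $1/2$, as does that of exact year-by-year optimization.
- For $z=1/2$, starting with $a$ with probability $q$ gives ratio at most $\min\{(1+q)/2,\,1-q/3\}\le4/5$.

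### 5.3 Can the flag condition be dropped?

Let $M_t$ allow any one of the cells $1,\dots,t$, and let cell $t$ have additive value $H^t$. The feasible families grow with $t$, but a plan builds at most one cell. Some cell $t$ is built with probability at most $1/H$. In that round, $\mathbb Ef(S_t)\le(2/H)\,OPT_t$.

### 5.4 When does one fixed plan suffice?

The obstruction in Section 5.2 relies on a single facility providing much of the coverage. For district quotas it disappears when $OPT_t$ is large compared with $m_t\log H$.

**Theorem 3.** *Let $f$ be an explicitly given coverage function, and let the quotas come from a priority list of length $H$. For every $\varepsilon>0$, one can find in expected polynomial time a plan that satisfies, with certainty,*

$$f(S_t)\ge(\rho-\varepsilon)\,OPT_t-\sqrt{2\,m_t\,OPT_t\ln(2H)}\qquad\text{for all }t\in[H].$$

## 6 Conclusions

For an efficient randomized planner who follows a known sequence of expert allocations, an unknown budget does not lower the worst-case coverage guarantee. The same holds under every sequence of matroid constraints that permits simultaneous optimization of additive objectives. The best ratio of a fixed plan under district quotas remains open. It lies between $1/2$ and $(\sqrt5-1)/2$.

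## Appendix A. Proofs of Theorems 1 and 2

Fix a phase $k$, and write $v=u_{k+1}$ and $m=m_{t(u_k)}$. The analysis uses two definitions.

**Definition 1 (Potential).** Give each cell $e$ of level $i$ an independent *height* $Z_e$, equal to $\kappa_i$ with probability $\tau_i$ and to $0$ otherwise. The potential is the expected Lovász extension

$$\Phi=\mathbb E\int_0^\infty f(\{e:Z_e>\theta\})\,d\theta .$$

We identify $R$ with $\{e:Z_e>0\}$.

**Definition 2 (Cost).** For $x\in B_k$ of level $j$, let

$$\mathrm{cost}(x)=\frac1{\kappa_j}\,\mathbb E\int_0^{\kappa_j}f\big(x\mid\{e\ne x:Z_e>\theta\}\big)\,d\theta .$$

Monotonicity and submodularity give $0\le\mathrm{gain}(x)\le\mathrm{cost}(x)\le m$.

After recording properties of the parameters, we show that a slide earns the gain of the incoming cell and pays the cost of the outgoing one. We then show that opening a level refunds all the costs and earns $F$. What remains is $F$ plus the gain of $D$, which is the quantity estimated by $U$.

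**Lemma 1.** *The parameters of phase $k$ have the following properties.*

*(a) The sequences $\kappa_i$, $\tau_i$, $\gamma_i$ strictly decrease in $i$. Also $\kappa_{k+1}>0$, $\tau_1<1$ and $\tau_{k+1}=\gamma_{k+1}=0$.*

*(b) Let $2\le\ell\le k$. Let $I=\ell-1$ with probability $q_\ell$, and $I=\ell+1$ otherwise. Then $0<q_\ell\le\frac12$, $\mathbb E\gamma_I=\gamma_\ell$ and $\mathbb E\tau_I\le\tau_\ell$.*

*(c) $\rho\eta v\le\gamma_k\le(1+3\eta)\rho\eta v$.*

*(d) On passing to phase $k+1$, all $\kappa_i$ with $i\le k$ grow by the same amount, which is at least $(1-\eta)\rho\eta v$. Each $\tau_i$ grows by some $\Delta_i\le2\eta$, and $\kappa_i\Delta_i\ge(1-3\eta)\rho\eta v$.*

*Proof.* For $a\ge0$, define

$$K(a)=e^a-\rho,\qquad \tau(a)=1+\ln(1-\rho e^{-a}),\qquad G(a)=K(a)\tau(a).$$

With $a_i=\eta(k+1-i)$, we have $\kappa_i=vK(a_i)$, $\tau_i=\tau(a_i)$ and $\gamma_i=vG(a_i)$. Moreover $K(0)=1/e$, $\tau(0)=0$, $\tau<1$, and

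$$\tau'=\rho/K,\qquad G'=\rho+e^a\tau .$$

Thus $\tau$ is increasing and concave, and $G$ is increasing and convex. This proves (a) and $0<q_\ell\le\frac12$.

The choice of $q_\ell$ gives $\mathbb E\gamma_I=\gamma_\ell$. Since $\tau'/G'$ decreases, $\tau$ is a concave function of $G$, and Jensen's inequality completes (b).

For (c), use $\eta G'(0)\le G(\eta)\le\eta G'(\eta)$, together with $\tau(\eta)\le e\rho\eta$ and $e^{1+\eta}\le3$.

For (d), each $\kappa_i$ grows by $\rho v(1-e^{-\eta})$ and each $a_i$ grows by $\eta$. Hence $\rho\eta/K(a_i+\eta)\le\Delta_i\le e\rho\eta\le2\eta$. Finally $K'/K\le e$, so $K(a_i)/K(a_i+\eta)\ge1-3\eta$. ∎

**Lemma 2.** *Algorithm 2 always finds a pivot. It stops after at most $k^2$ iterations in expectation and leaves a chain of bases.*

*Proof.* We maintain three invariants:

- each $B_i$ is a base of $N_i$;
- the sets $B_i-x$ are nested;
- $x\in B_i$ exactly when $j\le i<\ell$.

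They hold after line 1. Suppose $j<\ell\le k$, so that $x\in B_{\ell-1}\setminus B_\ell$. Let $C$ be the circuit of $N_\ell$ contained in $B_\ell+x$. By (1),

$$x\in\mathrm{cl}_{N_\ell}(C-x)\subseteq\mathrm{cl}_{N_{\ell-1}}(C-x).$$

The flat $\mathrm{cl}_{N_{\ell-1}}(B_{\ell-1}-x)$ does not contain $x$, so it misses some $p\in C-x$. Then $p\in B_\ell\setminus B_{\ell-1}$, and $B_{\ell-1}-x+p$ is a base of $N_{\ell-1}$. Since $p\in C$, the set $B_\ell-p+x$ is a base of $N_\ell$. So $p$ is a pivot.

Both updates preserve the invariants. In both, the level of $p$ changes from the old value of $\ell$ to the new one, and no cell outside $\{x,p\}$ changes level. At termination, $x$ is either absent or back at level $j$, so the bases are nested.

Because $q_\ell\le\frac12$, each iteration increases $(\ell-j)^2$ by at least $1$ in expectation. This quantity never exceeds $k^2$, which bounds the expected number of iterations. ∎

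**Lemma 3.** *Slide$(x,y)$ increases $\Phi$ in expectation by at least $\gamma_k\big(\mathrm{gain}(y)-\mathrm{cost}(x)\big)$, where gain and cost refer to the chain before the call.*

*Proof.* We extend $\Phi$ to the intermediate states. Cells other than $x$ receive heights according to their current levels. The cell $x$ independently receives height $\kappa_j$ with probability

$$\beta_\ell=\frac{\gamma_j-\gamma_\ell}{\kappa_j},$$

and height $0$ otherwise. Since $\beta_j=0$ and $\beta_{k+1}=\tau_j$, this agrees with Definition 1 at termination. It also agrees before line 1, which we regard as the state $\ell=k+1$.

*The loop does not decrease the expected potential.* Consider an iteration with pivot $p$, and condition on the heights of all cells other than $x$ and $p$. Let $X^0_\theta$ be the set of those cells with height above $\theta$. Let $X^1_\theta=X^0_\theta+x$ if $\theta<\kappa_j$, and $X^1_\theta=X^0_\theta$ otherwise. For $z\in\{0,1\}$, put

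$$\varphi_z(s)=\int_0^sf(p\mid X^z_\theta)\,d\theta,\qquad A_z(i)=\tau_i\,\varphi_z(\kappa_i),\qquad J(i)=A_0(i)-A_1(i).$$

When the pointer $\ell$ and the level of $p$ both equal $i$, the conditional potential is

$$\Psi(i)=C_0+\beta_iC_1+A_0(i)-\beta_iJ(i), \tag{3}$$

where $C_0=\int_0^\infty f(X^0_\theta)\,d\theta$ and $C_1=\int_0^{\kappa_j}f(x\mid X^0_\theta)\,d\theta$. We show that $\mathbb E\Psi(I)\ge\Psi(\ell)$, with $I$ as in Lemma 1(b).

The sets $X^z_\theta$ shrink as $\theta$ grows, so $\varphi_z$ is convex by submodularity. Let $s\mapsto\mu s-\nu$ be a supporting line of $\varphi_z$ at $\kappa_\ell$. Since $\varphi_z(0)=0$, we have $\nu\ge0$. Lemma 1(b) gives

$$\mathbb EA_z(I)\ge\mu\,\mathbb E\gamma_I-\nu\,\mathbb E\tau_I\ge\mu\gamma_\ell-\nu\tau_\ell=A_z(\ell). \tag{4}$$

Submodularity also makes $\varphi_0-\varphi_1$ nonnegative and nondecreasing. So $J(i)$ is nonnegative and nonincreasing in $i$, while $\beta_i$ is increasing. The variables $\beta_I$ and $J(I)$ therefore have nonpositive covariance. As $\mathbb E\beta_I=\beta_\ell$, we get $\mathbb E[\beta_IJ(I)]\le\beta_\ell\,\mathbb EJ(I)$. By (3) and (4),

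$$\mathbb E\Psi(I)\ge C_0+\beta_\ell C_1+(1-\beta_\ell)\,\mathbb EA_0(I)+\beta_\ell\,\mathbb EA_1(I)\ge\Psi(\ell).$$

Thus the potential is a bounded submartingale during the loop. By Lemma 2 and optional stopping, its expected final value is at least its value after line 1.

*The effect of line 1.* Formula (3) applies with $p=y$, and $A_z(k+1)=0$. Since $\beta_k\le\tau_j$ and $J(k)\ge0$,

$$\Psi(k)-\Psi(k+1)\ge-\frac{\gamma_k}{\kappa_j}\,C_1+(1-\tau_j)A_0(k)+\tau_jA_1(k).$$

Now average over the conditioned heights. The first term becomes $-\gamma_k\,\mathrm{cost}(x)$. With $Z$ denoting the heights before the call, the other two become

$$\tau_k\,\mathbb E\int_0^{\kappa_k}f(y\mid\{e:Z_e>\theta\})\,d\theta\ \ge\ \gamma_k\,\mathbb Ef(y\mid R)=\gamma_k\,\mathrm{gain}(y).\qquad∎$$

**Lemma 4.** *Passing from phase $k$ to phase $k+1$ increases $\Phi$ by at least*

$$\rho\eta v\Big(F+\sum_{x\in B_k}\mathrm{cost}(x)-6n^2\eta m\Big).$$

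*Proof.* We make the change in three parts.

First raise each $\tau_i$ by $\Delta_i$. Couple the old and new heights by independent uniform variables, one per cell, so that no height decreases. A cell $x\in B_k$ of level $j$ becomes positive with probability $\Delta_j$. If it is the only cell to do so, the integral in Definition 1 grows by the integral in Definition 2.

That amount depends only on the other cells, has mean $\kappa_j\,\mathrm{cost}(x)$, and lies in $[0,\kappa_jm]$. Some other cell becomes positive with probability at most $2n\eta$. Summing over these disjoint events and using Lemma 1(d), the increase is at least

$$\sum_{x\in B_k}(1-3\eta)\rho\eta v\,\big(\mathrm{cost}(x)-2n\eta m\big)^+\ \ge\ \rho\eta v\sum_{x\in B_k}\big(\mathrm{cost}(x)-(2n+3)\eta m\big).$$

Next raise all $\kappa_i$ by their common increment. The integral grows by this increment times the value of the set of cells with positive height. That value has expectation at least $F$, and $F\le nm$. This part contributes at least $\rho\eta v(F-n\eta m)$.

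Finally, give heights to the cells of $B_{k+1}\setminus B_k$. By monotonicity, this does not decrease $\Phi$. The claim follows from $n(2n+3)+n\le6n^2$. ∎

**Proof of Theorem 1.** By Lemma 2 and (1), the output is a plan.

*The upper bounds are valid.* Let $O$ be an optimal base of $N_k$. Every sample $R$ satisfies $f(O)\le f(R)+\sum_{e\in O}f(e\mid R)$. Averaging over the batch and using the choice of $D$ gives $U\ge OPT_{t(u_k)}$. Since $OPT_t$ is nondecreasing, $\bar U_t\in[OPT_t,nm_t]$ always holds.

*One phase.* Condition on the history before an iteration of phase $k$, and on that iteration's samples. The bound of Lemma 3 also holds when $\pi(x)=x$, because then nothing changes and $\mathrm{gain}(x)\le\mathrm{cost}(x)$. By Lemma 1(c), the expected increases for the choices $x\in B_k$ sum to at least

$$\rho\eta v\Big(\sum_{e\in D}\mathrm{gain}(e)-\sum_{x\in B_k}\mathrm{cost}(x)-3n\eta m\Big).$$

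Adding Lemma 4 for the choice $*$ cancels the costs. The expected increase of $\Phi$ in the iteration is therefore at least

$$\frac{\rho\eta v}{|B_k|+1}\Big(F+\sum_{e\in D}\mathrm{gain}(e)-9n^2\eta m\Big).$$

Now average over the samples. The estimate $\widehat F$ is unbiased. For every non-loop $e$ of $N_k$, the sampled marginals lie in $[0,m]$, so $\mathbb E|\widehat{\mathrm{gain}}(e)-\mathrm{gain}(e)|\le\eta m$. Hence the expected increase is at least

$$\frac{\rho\eta v}{|B_k|+1}\big(\mathbb EU-10n^2\eta m\big)=\rho\eta v\;\mathbb E\big[\mathbf 1_{\{x=*\}}(U-10n^2\eta m)\big].$$

The equality holds because $x$ is drawn independently of the samples. Exactly one iteration of the phase has $x=*$. All terms are bounded and the number of iterations has finite mean, so we may sum over iterations. Phase $k$ thus increases $\mathbb E\Phi$ by at least

$$\rho\,\eta u_{k+1}\big(\mathbb EU_k-10n^2\eta\,m_{t(u_k)}\big). \tag{5}$$

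*Summing the phases.* Let $W=\sum_t\lambda_tm_t$. Initially $\Phi\ge0$. At the end, a cell of level $i$ with height above $\theta$ has $u_i>\theta$. Then $t(u_i)\le t(\theta)$, so the cell lies in $S_{t(\theta)}$. The final potential therefore satisfies

$$\Phi\le\int_0^{\Lambda_1}f(S_{t(\theta)})\,d\theta=\sum_t\lambda_tf(S_t). \tag{6}$$

We have $\eta u_{k+1}\le u_k-u_{k+1}$, and $m_{t(u_k)}\le m_{t(\theta)}$ for $\theta\le u_k$. Therefore

$$\sum_{k=1}^L\eta u_{k+1}\,m_{t(u_k)}\le\int_0^{\Lambda_1}m_{t(\theta)}\,d\theta=W. \tag{7}$$

For $2\le k\le L$ and $\theta\in[u_k,u_{k-1}]$, we have $\bar U_{t(\theta)}\le U_k$. Also $u_{k-1}-u_k\le e^{2\eta}\eta u_{k+1}$. Hence

$$\sum_{k=1}^L\eta u_{k+1}U_k\ge e^{-2\eta}\int_{u_L}^{\Lambda_1}\bar U_{t(\theta)}\,d\theta\ge\sum_t\lambda_t\bar U_t-3n\eta W. \tag{8}$$

The last step uses two bounds. The integral over $(0,\Lambda_1]$ is at most $nW$, and the integral over $(0,u_L]$ is at most $\eta\lambda_Hnm_H\le n\eta W$.

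Summing (5) over $k\le L$ and applying (6)–(8) yields

$$\mathbb E\sum_t\lambda_tf(S_t)\ge\rho\,\mathbb E\sum_t\lambda_t\bar U_t-13n^2\eta W,$$

and $13n^2\eta=\varepsilon$.

*Running time.* There are $L=O(\eta^{-1}\log(\Lambda_1/(\eta\lambda_H)))$ phases. Each has at most $n+1$ iterations in expectation, and Lemma 2 bounds the length of each slide. ∎

**Proof of Theorem 2.** We have $g^s_t\in[-1,1]$. In each call, $\sum_t\lambda_tm_t=1/n$. Conditionally on the earlier calls, Theorem 1 therefore gives $\mathbb E\langle\omega^s,g^s\rangle\ge-\varepsilon/(2n)$.

Since $e^{-\delta g}\le1-\delta g+\delta^2$ for $|g|\le1$, call $s$ multiplies the sum of the unnormalized weights by at most $\exp(-\delta\langle\omega^s,g^s\rangle+\delta^2)$. This sum starts at $H$ and dominates each of its terms. So, for every $t$,

$$\frac1Q\sum_sg^s_t\ \ge\ \frac1Q\sum_s\langle\omega^s,g^s\rangle-\delta-\frac{\ln H}{\delta Q}\ \ge\ \frac1Q\sum_s\langle\omega^s,g^s\rangle-\frac{\varepsilon}{2n}.$$

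Take expectations, multiply by $nm_t$, and use $\bar U^s_t\ge OPT_t$. The returned plan satisfies

$$\mathbb Ef(S_t)\ge\rho\,OPT_t-\varepsilon m_t\ge(\rho-\varepsilon)\,OPT_t .$$

Finally, $\omega^s_H\ge e^{-2\delta Q}/H$. Every call thus has $\ln(\Lambda_1/\lambda_H)\le2\delta Q+\ln H+\ln(m_H/m_1)$, which gives the running time. ∎

## Appendix B. Proof of Theorem 3

A *fractional plan* $\sigma$ consists of a probability vector $\sigma_i$ on $T_{j_i}$ for each $i\in[H]$. Write $z_t=\sum_{i\le t}\sigma_i$, and let $z[c]$ be the mass that a vector $z$ puts on the cells serving $c$. Define

$$P(z)=\sum_cw_c\big(1-e^{-z[c]}\big),\qquad LP_t=\max_\sigma\sum_cw_c\min\{1,z_t[c]\}\ \ge\ OPT_t .$$

Let $\sigma^t$ attain $LP_t$. We first show that one fractional plan has $P(z_t)\ge\rho\,LP_t$ for all $t$. Since $P$ is concave, by the minimax theorem and continuity it suffices to achieve $\sum_t\lambda_tP(z_t)\ge\rho\sum_t\lambda_tLP_t$ for each positive vector $\lambda$.

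With $\Lambda_i$ and $t(\theta)$ as in Step 1, set

$$\sigma_i(v)=\int_v^{\Lambda_i}\frac{\rho}{\Lambda_i-\rho\theta}\;\sigma_i^{t(\theta)}\,d\theta\qquad(0\le v\le\Lambda_i),$$

and $\sigma_i(v)=0$ for $v>\Lambda_i$. The mass of $\sigma_i(0)$ is $-\ln(1-\rho)=1$, so $\sigma(0)$ is a fractional plan. For $k=t(v)$, let

$$\Gamma(v)=\sum_{t<k}\lambda_tP(z_t(v))+(\Lambda_k-\rho v)\,P(z_k(v)).$$

This function is continuous and piecewise smooth, with $\Gamma(\Lambda_1)=0$ and $\Gamma(0^+)=\sum_t\lambda_tP(z_t(0))$.

The coefficients of $P(z_i),\dots,P(z_k)$ are positive and sum to $\Lambda_i-\rho v$. Also $\nabla P(z_t)\ge\nabla P(z_k)$ for $t\le k$. Hence

$$-\Gamma'(v)\ge\rho\Big(P(z_k)+\Big\langle\nabla P(z_k),\sum_{i\le k}\sigma^k_i\Big\rangle\Big)\ge\rho\,LP_k .$$

The last step uses $1-e^{-a}+e^{-a}s\ge\min\{1,s\}$ for $a,s\ge0$. Integrating over $v$ proves the claim.

We can therefore find in polynomial time a fractional plan with $P(z_t)\ge(\rho-\varepsilon)LP_t$ for all $t$, by approximately maximizing the concave function $\min_tP(z_t)/LP_t$. Draw one cell from each $\sigma_i$ independently, and let $S_t$ be the set of the first $t$ draws. Cell $c$ remains uncovered with probability at most $e^{-z_t[c]}$. So $E_t:=\mathbb Ef(S_t)\ge(\rho-\varepsilon)OPT_t$.

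Omitting one draw lowers $f(S_t)/m_t$ by an amount in $[0,1]$, and these amounts sum to at most $f(S_t)/m_t$. For a nonnegative function $Y$ of independent variables with these two properties, [6] gives

$$\Pr[Y\le\mathbb EY-s]\le\exp\big(-s^2/(2\,\mathbb EY)\big).$$

By a union bound, with probability at least $1/2$,

$$f(S_t)\ge E_t-\sqrt{2m_tE_t\ln(2H)}\qquad\text{for all }t .$$

Each $E_t$ can be computed exactly, so we redraw until these inequalities hold. Since $(\rho-\varepsilon)OPT_t\le E_t\le OPT_t$, the theorem follows. ∎
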